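# Stability of Optimal Transport Paths on Manifolds via Averaging over Geodesic Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching through a latent manifold is useful on noisy data only if a small change in the target distribution causes a small change in the transport path. The main guarantee of the GCL-FM framework states that the squared $W_2$ distance between two such paths at time $t$ is at most $Ct\,W_2(\mu,\tau)^{1/6}$, where $\mu,\tau$ are the targets. Existing arguments go through entropic regularization, or through second-derivative estimates for convex functions in charts. We give a short proof that uses no charts and never differentiates a potential. We truncate a Kantorovich potential at zero, average it over geodesic spheres, and use the fact that averaging preserves its integral. The argument gives the stronger bound $Ct^2W_1(\mu,\tau)^{1/2}$ with an explicit constant, and it needs neither a John domain nor a lower bound on the source density.

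## 1. Introduction

Trajectory inference reconstructs the evolution of a population from noisy snapshots. The GCL-FM paper (Anonymous, n.d.) encodes the snapshots in a Riemannian manifold, joins them by an optimal transport (OT) path, and decodes the path. Its leading theoretical claim, which we take as its main theorem, is Proposition 4.7. For a source $\nu$ with bounded latent density and targets $\mu,\tau$, the decoded paths satisfy

$$W_2\big(\rho_{\nu,\mu}(t),\rho_{\nu,\tau}(t)\big)^2\le C\,t\,W_2(\mu,\tau)^{1/6}. \tag{1}$$

The proof given there delegates the difficulty to Theorem 1.2 of Kitagawa et al. (2025). That theorem also asks for a positive lower bound on the density and a boundary of finite area, neither of which the proposition assumes. The simplest complete route we know goes through Han & Zhu (2026, Theorem 1.1 and Section 3.1), who need only the upper density bound. Their key step makes the potential convex in a chart and estimates the oscillation of its subdifferential. It combines an interior gradient bound, the Poincaré inequality for BV functions, a comparison of the Hessian measure with the Laplacian, and a cutoff argument. The charts are then summed.

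We replace this whole step by one spherical average. Table 1 compares the ingredients. **The contributions** of this paper are as follows.

(1.) We prove an averaging lemma that controls the difference of two transport velocities by a nonnegative function whose integral is known exactly.

(2.) We deduce (1) in full, using only textbook facts. No stability, regularity or uniqueness theorem for OT maps is assumed.

(3.) We obtain an explicit constant and the optimal rate $W_1^{1/2}$. The rate itself is not new, since it follows from Han & Zhu (2026).

*Table 1. Ingredients of three routes to (1). All use Kantorovich duality and semiconcavity of the squared distance.*

| Ingredient | Kitagawa et al. | Han & Zhu | This paper |
|---|---|---|---|
| John domain, lower density bound | yes | no | no |
| Entropic regularization, Prékopa–Leindler | yes | no | no |
| Covering by balls or charts | yes | yes | no |
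| Poincaré-type inequality | reverse | BV | none |
| Differentiation of potentials | yes | yes | no |
| Integral identity over geodesics | Crofton-type | none | Liouville |

## 2. Related Works

**Stability through Potentials.** Delalande & Mérigot (2023) first compare two Kantorovich potentials and then compare their gradients. Kitagawa et al. (2025) carry this strategy to manifolds. The GCL-FM paper combines their result with the geodesic perturbation estimates of Diepeveen (2024).

**Stability through the Duality Gap.** A second strategy tests one transport plan against the potential of the other. For regular maps it goes back to an argument of Ambrosio reported by Gigli (2011); see also Li & Nochetto (2021). Mérigot (2026) obtained the sharp Euclidean rate for bounded densities, using the subdifferential estimate of Carlier et al. (2025). We rely on the accounts of his work in its extensions by Ford (2026) and Han & Zhu (2026). The latter paper covers Riemannian and many sub-Riemannian manifolds, and is the closest earlier result. Our outer argument, which bounds the gap by $W_1$ and then optimizes a length scale, comes from this line of work.

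**Averaging.** The closest precedent for our lemma is Remark 11 of Wang & Wang (2026). In $\mathbb R^d$, they observe that heat smoothing increases a convex potential by an amount with small integral, and then use the Lipschitz gradient of the smoothed potential. We read the velocity estimate directly from the average, which also works on a curved space. Integration over geodesics appears in Kitagawa et al. (2025), where it serves to pass from potentials to maps.

## 3. Preliminaries

We fix notation and state the three classical theorems used in the proof, labelled (F1)–(F3).

### 3.1. Riemannian Geometry

Throughout, $M$ is a complete connected $d$-dimensional Riemannian manifold without boundary, with sectional curvature at least $-k^2$ for some $k\ge0$. Every symmetric space qualifies, because it is complete and homogeneous. Write $c(x,y)=\frac12d_M(x,y)^2$. A vector $a\in T_xM$ is *minimizing* if $d_M(x,\exp_xa)=|a|$.

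Fix a nonempty compact set $K\subset M$ and $R>0$ with $\operatorname{diam}K\le R$. Set

$$U=\{x:d_M(x,K)\le R\},\qquad V=\operatorname{vol}(U),\qquad \lambda=1+2kR,\qquad L=e^{kR}.$$

**(F1) Liouville's Theorem** (Chavel, 2006, Section VII.1). The geodesic flow preserves the measure $d\theta\,d\mathrm{vol}(x)$ on unit tangent vectors, where $d\theta$ is the uniform probability on the unit sphere of $T_xM$. Thus, for continuous compactly supported $f$,

$$A_rf(x):=\int f(\exp_xr\theta)\,d\theta\qquad\text{satisfies}\qquad\int_MA_rf\,d\mathrm{vol}=\int_Mf\,d\mathrm{vol}.$$

In $\mathbb R^d$ this is just translation invariance of Lebesgue measure.

**(F2) Toponogov's Hinge Comparison** (Cheeger & Ebin, 1975, Theorem 2.2). Let $a,\xi\in T_xM$ with $a$ minimizing. Then $d_M(\exp_x\xi,\exp_xa)$ is at most the corresponding distance for two vectors with the same lengths and angle in the plane of constant curvature $-k^2$.

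We use (F2) only through two standard estimates (compare Cordero-Erausquin et al., 2001). Both are identities in $\mathbb R^d$ with $k=0$.

**Lemma 3.1.** *If $a,\xi\in T_xM$ have length at most $R$ and $a$ is minimizing, then*

$$c(\exp_x\xi,\exp_xa)\le c(x,\exp_xa)-\langle a,\xi\rangle+\tfrac\lambda2|\xi|^2, \tag{2}$$

$$d_M(\exp_x\xi,\exp_xa)\le L\,|\xi-a|. \tag{3}$$

### 3.2. Optimal Transport and Pullback Paths

**(F3) Kantorovich Duality** (Villani, 2009, Theorem 5.10). For probability measures $\nu,\mu$ on $K$, there is a *dual pair* $f,\psi:K\to\mathbb R$ with

$$f(x)=\max_{y\in K}\,[\psi(y)-c(x,y)],\qquad \psi(y)=\min_{x\in K}\,[f(x)+c(x,y)],$$

such that $\psi(y)-f(x)=c(x,y)$ almost surely under every optimal coupling of $\nu$ and $\mu$. Both functions are $R$-Lipschitz, since $c$ is $R$-Lipschitz in each variable on $K$.

**OT Paths.** Let $x$ be a random point and $a\in T_xM$ a random minimizing vector, such that $(x,\exp_xa)$ is an optimal coupling of $\nu$ and $\mu$. The laws $\mu_t$ of $\exp_x(ta)$, for $t\in[0,1]$, form an *OT path* from $\nu$ to $\mu$. We do not assume that couplings or geodesics are unique.

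**Pullback Paths.** Let $D\subset\mathbb R^n$ be a data manifold, and let $\varphi$ be a diffeomorphism from $D$ onto a geodesically convex subset of $M$. As in the GCL-FM paper, the pullback distance is $d_\varphi(x,y)=d_M(\varphi(x),\varphi(y))$, and pullback geodesics are the images under $\varphi^{-1}$ of minimizing geodesics of $M$.

For a measure $\sigma$ on $D$, write $\sigma^M=\varphi_\#\sigma$. Since $\varphi$ is an isometry for $d_\varphi$, it preserves optimality of couplings. The displacement interpolation for $d_\varphi$ is therefore

$$\rho_{\nu,\mu}(t)=(\varphi^{-1})_\#\mu^M_t, \tag{4}$$

where $\mu^M_t$ is an OT path from $\nu^M$ to $\mu^M$. Wasserstein distances between measures on $D$ are taken in the Euclidean metric, and those on $M$ in $d_M$.

## 4. Method

The proof has two stages. The first bounds the difference of two velocities at a single point. The second integrates this bound and decodes the result. Appendix A contains the complete statements and proofs.

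### 4.1. Averaging a Truncated Potential

A potential $f$ is a maximum of the functions $\psi(y)-c(\cdot,y)$. If two of them nearly attain the maximum at $x$ with different slopes $a$ and $b$, then $f$ has an approximate corner there. A corner raises the spherical average $A_rf(x)$ by an amount of order $r|a-b|$. On the other hand, averaging can lower $f$ by at most $O(r^2)$ at any point, and it preserves the total integral. So corners must be small on average. Truncating $f$ at zero makes the integral finite and creates no boundary term.

**Lemma 4.1.** *(Informal) Let $G(x,y)=f(x)+c(x,y)-\psi(y)$ be the duality gap. For each small $r>0$ there is a function $H\ge0$, with integral $\frac\lambda2Vr^2$, such that*

$$\frac r{2d}|a-b|\le H(x)+G(x,\exp_xb)\qquad\text{whenever }G(x,\exp_xa)=0.$$

### 4.2. Robust Optimal Transport Paths

Take $a$ and $b$ to be the initial velocities of the two paths. Duality bounds the expected gap by $2RW_1(\mu,\tau)$. Because $H\ge0$, an upper bound on the source density is enough to bound the expectation of $H$ by $O(r^2)$. We then choose $r$ of order $W_1(\mu,\tau)^{1/2}$.

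**Proposition 4.2.** *(Informal) For measures on $K$ and a common source of bounded density, OT paths satisfy $W_2(\mu_t,\tau_t)^2=O\big(t^2W_1(\mu,\tau)^{1/2}\big)$.*

**Theorem 4.3.** *(Informal, OT Path Stability) The same estimate holds after a bi-Lipschitz pullback. In particular, (1) holds.*

## 5. A Toy Example

The following variant of the thin-rectangle construction of Letrouit (2026) tests the bound. Take $M=\mathbb R^2$, $m\ge1$ and $0<\epsilon\le1/(4m)$. Put

$$Q=[1,2]\times[-\epsilon,\epsilon],\qquad p=4m\epsilon,\qquad y_\pm=(\epsilon,\pm1),\qquad z_0=(0,10).$$

Let $\nu$ have density $m$ on $Q\cup(-Q)$ and density $1-p$ on the unit square centered at $z_0$. Let

$$\mu=\tfrac p2(\delta_{y_+}+\delta_{-y_+})+(1-p)\delta_{z_0},$$

and define $\tau$ in the same way with $y_-$. Moving atoms horizontally gives $W_1(\mu,\tau)\le2\epsilon p=p^2/(2m)$ and $W_2(\mu,\tau)\le2\epsilon$.

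Since $\langle x,y_\pm\rangle\ge0$ on $Q$, the nearest-atom maps send $Q$ to $y_\pm$, $-Q$ to $-y_\pm$, and the square to $z_0$. They have the right marginals, so they are optimal. At time $1/2$, the rectangles have moved to $\pm\frac12(Q+y_+)$ along one path and to $\pm\frac12(Q+y_-)$ along the other. Thus mass $p$ of $\mu_{1/2}$ lies at distance at least $3/4$ from the support of $\tau_{1/2}$, and

$$W_2(\mu_{1/2},\tau_{1/2})^2\ge\tfrac9{16}\,p\ge\tfrac34\sqrt{m\,W_1(\mu,\tau)}.$$

**Exponent.** Letting $\epsilon\to0$ with $m$ fixed shows that the power $W_1^{1/2}$ cannot be improved uniformly over sources of density at most $m$.

**Density Bound.** Taking $\epsilon=1/(4m)$ and $m\to\infty$ shows that a constant in (1) that is valid for all targets must depend on $m$.

## 6. Conclusion and Limitation

Stability of OT paths follows from duality, two standard distance estimates, and the fact that spherical averaging preserves integrals. The argument does not address stability of the potentials themselves, or the sub-Riemannian setting of Han & Zhu (2026). We do not claim that the exponent is optimal when the perturbation is measured in $W_2$. Like the original proposition, the result concerns exact OT paths and does not account for the training error of a learned vector field.

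## Impact Statement

This work simplifies the proof of an existing guarantee. It introduces no model or dataset.

## References

Anonymous. Flow matching on general manifolds via pulling back geodesic convex latent manifolds. Manuscript submitted to ICML, n.d.

Carlier, G., Delalande, A., and Mérigot, Q. Quantitative stability of the pushforward operation by an optimal transport map. *Foundations of Computational Mathematics*, 25(4):1259–1286, 2025.

Chavel, I. *Riemannian Geometry: A Modern Introduction*. Cambridge University Press, 2nd edition, 2006.

Cheeger, J. and Ebin, D. G. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

Cordero-Erausquin, D., McCann, R. J., and Schmuckenschläger, M. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Inventiones Mathematicae*, 146:219–257, 2001.

Delalande, A. and Mérigot, Q. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 172(17):3321–3357, 2023.

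Diepeveen, W. Pulling back symmetric Riemannian geometry for data analysis. *arXiv:2403.06612*, 2024.

Ford, W. Quantitative stability, coercivity and uniqueness of optimal transport plans. *arXiv:2609.35574*, 2026.

Gigli, N. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proceedings of the Edinburgh Mathematical Society*, 54(2):401–409, 2011.

Han, B.-X. and Zhu, Z.-N. Stability of optimal transport on sub-Riemannian manifolds. *arXiv:2610.09688*, 2026.

Kitagawa, J., Letrouit, C., and Mérigot, Q. Stability of optimal transport maps on Riemannian manifolds. *arXiv:2504.05412*, 2025.

Letrouit, C. Unstable optimal transport maps. *Comptes Rendus Mathématique*, 364:333–344, 2026.

Li, W. and Nochetto, R. H. Quantitative stability and error estimates for optimal transport plans. *IMA Journal of Numerical Analysis*, 41(3):1941–1965, 2021.

Mérigot, Q. Sharp stability of Brenier maps via quantitative regularity of potentials. *HAL preprint hal-05616391*, 2026.

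Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

Wang, S. and Wang, X. Quantitative stability of optimal transport via regularization. *arXiv:2610.09640*, 2026.

## A. Proofs for Theoretical Results

### A.1. Proof for Lemma 3.1

*Proof.* By (F2), it suffices to work in the plane of curvature $-k^2$. The case $k=0$ is immediate, so let $k>0$ and put $y=\exp_xa$.

The function $c(\cdot,y)$ has gradient $-a$ at $x$. At distance $s$ from $y$, its Hessian has eigenvalues $1$ and $ks\coth(ks)\le1+ks$. The geodesic from $x$ to $\exp_x\xi$ stays within distance $2R$ of $y$, so Taylor's formula gives (2).

On the tangent ball of radius $R$, the differential of $\exp_x$ has norm at most $\sinh(kR)/(kR)\le L$. This gives (3). ∎

**Discussion.** Comparison geometry serves only to express $\lambda$ and $L$ in terms of curvature. We apply the lemma only at points of the compact set $U$, where smoothness of $\exp$ already gives (3) with some constant. For (2), let $P_s$ be parallel transport along $\gamma(s)=\exp_x(sa)$. The energy $\frac12\int_0^1|\dot\sigma|^2$ of the curve $\sigma(s)=\exp_{\gamma(s)}((1-s)P_s\xi)$ bounds the left side of (2). It is smooth in $(x,a,\xi)$, with value $|a|^2/2$ and $\xi$-gradient $-a$ at $\xi=0$. Taylor's formula and compactness then give (2) with some constant.

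### A.2. Proof for Lemma 4.1

**Lemma 4.1.** Let $\psi:K\to\mathbb R$ be continuous with $\max\psi=R^2/2$, and let $0<r\le R$. For $x\in M$ and $y\in K$, define

$$f(x)=\max\Big\{0,\ \max_{z\in K}\,[\psi(z)-c(x,z)]\Big\},\qquad G(x,y)=f(x)+c(x,y)-\psi(y)\ge0,$$

$$H=A_rf-f+\tfrac\lambda2r^2\,\mathbf 1_U.$$

(i) Suppose $a,b\in T_xM$ are minimizing vectors of length at most $R$, with $\exp_xa,\exp_xb\in K$ and $G(x,\exp_xa)=0$. Then

$$\frac r{2d}\,|a-b|\le H(x)+G(x,\exp_xb). \tag{5}$$

(ii) We have $H\ge0$ on $M$, and $\int_MH\,d\mathrm{vol}=\frac\lambda2Vr^2$.

*Proof.* (i) The hypotheses imply $x\in U$. Let $v\in\{a,b\}$ and $y=\exp_xv$. For every unit vector $\theta\in T_xM$, the definition of $f$ and (2) give

$$f(\exp_xr\theta)\ge\psi(y)-c(\exp_xr\theta,y)\ge f(x)-G(x,y)+r\langle v,\theta\rangle-\tfrac\lambda2r^2.$$

For both choices of $v$ we have $G(x,y)\le G(x,\exp_xb)$. Hence

$$\begin{aligned}
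f(\exp_xr\theta)-f(x)+\tfrac\lambda2r^2+G(x,\exp_xb)&\ge r\max\{\langle a,\theta\rangle,\langle b,\theta\rangle\}\\
&=\tfrac r2\langle a+b,\theta\rangle+\tfrac r2|\langle a-b,\theta\rangle|.
\end{aligned}$$

Average over $\theta$. The linear term vanishes, and $\int|\theta_1|\,d\theta\ge\int\theta_1^2\,d\theta=1/d$. This proves (5).

(ii) If $f(x)=0$, then $H(x)\ge0$ because $f\ge0$ everywhere.

If $f(x)>0$, some $y\in K$ satisfies $f(x)=\psi(y)-c(x,y)$. Then $G(x,y)=0$ and $c(x,y)<\psi(y)\le R^2/2$, so $d_M(x,y)<R$. Applying (i) with $a=b$ a minimizing vector from $x$ to $y$ gives $H(x)\ge0$.

The same observation shows that the continuous function $f$ vanishes outside the compact set $U$. By (F1), $A_rf-f$ has integral zero, which gives the integral of $H$. ∎

### A.3. Proof for Proposition 4.2

**Proposition 4.2.** Let $\nu,\mu,\tau$ be probability measures on $K$ with $\nu\le m\,\mathrm{vol}$. Let $\mu_t$ and $\tau_t$ be any OT paths from $\nu$ to $\mu$ and from $\nu$ to $\tau$. Then for all $t\in[0,1]$,

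$$W_2(\mu_t,\tau_t)^2\le C_0\,t^2\,W_1(\mu,\tau)^{1/2},\qquad C_0=10\,d\,L^2R\sqrt{\lambda mVR}.$$

*Proof.* Put $w=W_1(\mu,\tau)$. Sample $x\sim\nu$. Conditionally on $x$, sample the initial velocities $a$ and $b$ of the two paths independently. Then $y=\exp_xa$ has law $\mu$, $z=\exp_xb$ has law $\tau$, and $|a|,|b|\le R$ almost surely.

Take dual pairs $(f,\psi)$ for $(\nu,\mu)$ and $(g,\chi)$ for $(\nu,\tau)$. Add a common constant to $f$ and $\psi$ so that $\max\psi=R^2/2$. Since $c\le R^2/2$ on $K\times K$, we then have $f\ge0$ on $K$. So $f$ is the restriction to $K$ of the function in Lemma 4.1.

By (F3), almost surely

$$G(x,y)=0,\qquad c(x,z)=\chi(z)-g(x),\qquad c(x,y)\ge\chi(y)-g(x).$$

It follows that

$$G(x,z)=\psi(y)-\psi(z)+c(x,z)-c(x,y)\le(\chi-\psi)(z)-(\chi-\psi)(y).$$

The function $\chi-\psi$ is $2R$-Lipschitz, so

$$\mathbb E\,G(x,z)\le\int(\chi-\psi)\,d(\tau-\mu)\le2Rw.$$

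Now take expectations in (5). Since $H\ge0$ and $\nu\le m\,\mathrm{vol}$, Lemma 4.1(ii) gives

$$\frac r{2d}\,\mathbb E|a-b|\le\frac{\lambda mV}2\,r^2+2Rw\qquad(0<r\le R).$$

If $w>0$, choose $r=\sqrt{Rw/(\lambda mV)}$. This is at most $R$, because $w\le R$, $\lambda\ge1$ and $mV\ge\nu(K)=1$. If $w=0$, let $r\to0$. In both cases,

$$\mathbb E|a-b|\le5d\sqrt{\lambda mVRw}.$$

Finally, $(\exp_xta,\exp_xtb)$ is a coupling of $\mu_t$ and $\tau_t$, and $ta$ is minimizing. By (3) and $|a-b|\le2R$,

$$W_2(\mu_t,\tau_t)^2\le L^2t^2\,\mathbb E|a-b|^2\le2RL^2t^2\,\mathbb E|a-b|\le C_0t^2w^{1/2}.\qquad∎$$

### A.4. Proof for Theorem 4.3

**Theorem 4.3.** Let $M$ be a symmetric Riemannian manifold, or any manifold as in Section 3.1. Let $\varphi$ be a diffeomorphism from $D\subset\mathbb R^n$ onto a geodesically convex subset of $M$, and let $\nu,\mu,\tau$ be probability measures on $D$. Assume that:

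- a bounded set $X\subset\varphi(D)$ contains the supports of $\nu^M,\mu^M,\tau^M$ and of the paths $\mu^M_t,\tau^M_t$;
- $\nu^M\le m\,\mathrm{vol}$;
- $\varphi$ is $L_1$-Lipschitz on $\varphi^{-1}(X)$, and $\varphi^{-1}$ is $L_2$-Lipschitz on $X$.

Let $C_0$ be the constant of Proposition 4.2 for $K=\overline X$ and $R=\operatorname{diam}X$. Then for all $t\in[0,1]$,

$$W_2\big(\rho_{\nu,\mu}(t),\rho_{\nu,\tau}(t)\big)^2\le C_1\,t^2\,W_1(\mu,\tau)^{1/2},\qquad C_1=C_0L_2^2L_1^{1/2}. \tag{6}$$

Moreover, (1) holds with $C=C_0L_2^2L_1^{1/6}R^{1/3}$.

*Proof.* The set $K$ is compact because $M$ is complete. Put $w=W_1(\mu^M,\tau^M)$. Pushing couplings forward by $\varphi$ gives

$$w\le L_1W_1(\mu,\tau)\le L_1W_2(\mu,\tau).$$

Pushing couplings forward by $\varphi^{-1}$, and using (4) and Proposition 4.2, gives

$$W_2\big(\rho_{\nu,\mu}(t),\rho_{\nu,\tau}(t)\big)^2\le L_2^2\,W_2(\mu^M_t,\tau^M_t)^2\le C_0L_2^2\,t^2w^{1/2}.$$

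This proves (6). Since $w\le R$, we have $t^2w^{1/2}\le tR^{1/3}w^{1/6}$, which proves (1). ∎

**Discussion.** Theorem 4.3 contains the formal statement of Proposition 4.7 in Appendix A.3 of the GCL-FM paper, with the John condition removed. Three details of that proposition deserve comment.

*The constant.* The original statement takes $\tau\to\mu$ and does not list $m$ among the parameters of $C$, although its proof uses the density bound. In that limit, (6) gives (1) even with $C=1$, as soon as $W_2(\mu,\tau)\le C_1^{-3}$. For a bound valid for all $\tau$, Section 5 shows that dependence on $m$ is unavoidable.

*Lipschitz bounds.* The original proof takes $\varphi$ to be bi-Lipschitz on $D$, which implies our third assumption. Local Lipschitz bounds suffice when $\overline X\subset\varphi(D)$, since a locally Lipschitz map on a compact metric space is Lipschitz.

*Regularity on a large subset.* The informal version of the proposition also allows regularity on a sufficiently large closed subset, without quantifying its size. Here is a precise form. Suppose $\varphi^{-1}(X)$ has finite diameter $\Delta$. Suppose the Lipschitz bounds hold only on a closed set $F\subset X$ and its preimage, where $F$ has mass at least $1-\eta$ under each of $\mu^M,\tau^M,\mu^M_t,\tau^M_t$. Any coupling of two of these measures puts mass at most $2\eta$ outside $F\times F$. The two pushforward steps above therefore give

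$$W_2\big(\rho_{\nu,\mu}(t),\rho_{\nu,\tau}(t)\big)^2\le C_0L_2^2\,t^2\big(L_1W_1(\mu,\tau)+2R\eta\big)^{1/2}+2\Delta^2\eta.$$

Since $W_2(\mu,\tau)\le\Delta$, the bound (1) persists, with a different constant, whenever $\eta\le t\,W_2(\mu,\tau)^{1/3}$.
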